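# A short proof of the Gauss-Newton convergence rate for constrained least squares with Jacobians of constant rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the truncated Gauss-Newton method for constrained nonlinear least squares, with $C^2$ data and Jacobians of constant, possibly deficient, rank near a critical point. Eriksson and Gulliksson identified its asymptotic rate as the largest of three Rayleigh quotient maxima, $\mathcal K$. We give a short proof that differentiates no pseudoinverse and no projector. The derivative of the iteration map is block triangular and has spectral radius exactly $\mathcal K$. Hence the root rate is at most $\mathcal K$ in every norm, and the limiting one-step error ratio is at most $\mathcal K+\varepsilon$ in an explicit norm depending on $\varepsilon>0$.

The theorem was originally printed as a one-step bound with $\varepsilon=0$. A polynomial example shows that this form can fail in every norm. We prove it in every norm when the eigenvalues of the derivative have distinct absolute values. We also prove it in a suitable norm when only one quotient attains $\mathcal K$, or when $0<\mathcal K<1$ and the second derivatives are Lipschitz continuous.

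## 1. Introduction

When the Jacobians of a constrained nonlinear least squares problem are rank-deficient, the ordinary Gauss-Newton step need not be well defined. Eriksson and Gulliksson [5] define a step by minimizing, in order of priority, the linearized constraint residual, the linearized objective residual, and the distance to a given center. They assume $C^2$ data and locally constant ranks. Their main result [5, Theorem 3.2] states that iterates converging to $\hat x$ satisfy

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-\hat x\|}{\|x_k-\hat x\|}\le\mathcal K,\tag{1}$$

where $\mathcal K$ is the largest of three maximal Rayleigh quotients, one for each level of priority. They identify the rate with the spectral radius of the derivative $T$ of the iteration map. They then compute $T$ term by term from an explicit formula for the step, using the derivatives of pseudoinverses and projectors [6].

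Our proof needs no formula for the step. We attach a Lagrangian with fixed multipliers to each level and write the normal equations in terms of the gradients of these Lagrangians. The gradients vanish at $\hat x$, so the projectors multiplying them need only be continuous. The symmetry of the Hessians then makes $T$ block triangular, and the three quotients are read off its diagonal.

One correction is unavoidable. Taken literally, (1) is false: in Example 5.1 it fails in every norm. Under the hypotheses of [5] we prove the spectral statement behind it, $\rho(T)=\mathcal K$. We deduce the root form of (1) in every norm, and (1) with $\mathcal K+\varepsilon$ in an explicit norm. We prove (1) itself under additional conditions, in a suitable norm or in every norm depending on the condition.

Several ingredients are known. The unconstrained rank-deficient case is treated in [4]. That the Hessian annihilates the null space of a constant-rank Jacobian is due to Eriksson [4] and Gulliksson [7]; see [5, Theorems 2.1 and 2.2]. We reprove this fact and use it to obtain triangularity. For regular constrained problems, the rate is derived from the optimality conditions of the subproblem in [9]. A Lagrangian for each priority level is used in robotics [11], where triangular error dynamics are also familiar [1]. The passage from spectral radius to rate is Ostrowski's argument [10, Section 10.1]. None of these results is assumed below.

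### 1.1. Outline of the paper

Section 2 fixes the notation, and Section 3 contains the whole proof of the rate theorem. The next two sections concern only the literal form of (1): Section 4 gives conditions under which it holds, and Section 5 gives counterexamples.

## 2. Formulating the problem

### 2.1. Three levels and three subspaces

Let $f_1:\mathbb R^n\to\mathbb R^{m_1}$ be the constraint function, $f_2:\mathbb R^n\to\mathbb R^{m_2}$ the residual, and $x_c$ the center. Put

$$f_3(x)=x-x_c,\qquad J_i=\partial f_i/\partial x,\qquad f=[f_1;f_2],\qquad J=[J_1;J_2],$$

so that $J_3=I$. The problem is to minimize $\|f_1\|_2$, then $\|f_2\|_2$ among the minimizers, and finally $\|f_3\|_2$ among those that remain. Throughout we assume:

**(A)** *In a neighborhood of $\hat x$, the function $f$ is twice continuously differentiable, and $J_1$ and $J$ have constant rank.*

All points $x$ lie in this neighborhood, and a hat denotes evaluation at $\hat x$. At each $x$ we have the nested subspaces

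$$N_0=\mathbb R^n,\qquad N_1=\mathcal N(J_1),\qquad N_2=\mathcal N(J),\qquad N_3=\{0\},$$

that is, $N_i=N_{i-1}\cap\mathcal N(J_i)$. Let $V_i$ be the orthogonal complement of $N_i$ in $N_{i-1}$, and let $Q_i$ be the orthogonal projector onto $V_i$. Then $\mathbb R^n$ is the orthogonal sum of

$$V_1=\mathcal R(J_1^T),\qquad V_2=\mathcal N(J_1)\cap\mathcal R(J^T),\qquad V_3=\mathcal N(J).$$

By construction,

$$J_i\text{ is injective on }V_i,\qquad J_iQ_j=0\quad(j>i).\tag{2}$$

The $Q_i$ are continuous, and in fact $C^1$, near $\hat x$. To see this, select rows of $J_1$ that form a basis of its row space at $\hat x$. By (A) they remain a basis nearby, and Gram-Schmidt gives a $C^1$ orthonormal basis. The same applies to $J$. This covers $Q_1$ and $Q_1+Q_2$, and hence all three projectors.

### 2.2. One Lagrangian for each level

We call $\hat x$ a *critical point* if $\hat Q_i\hat J_i^T\hat f_i=0$ for $i=1,2,3$. By (2), this says that $\hat J_i^T\hat f_i$ is orthogonal to $\hat N_{i-1}$. Equivalently, there are vectors $\lambda$ and $\gamma$ with

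$$\hat J_1^T\hat f_1=0,\qquad \hat J_2^T\hat f_2+\hat J_1^T\lambda=0,\qquad \hat x-x_c=\hat J^T\gamma .$$

At a critical point we fix such vectors and define

$$L_1=\tfrac12\|f_1\|_2^2,\qquad L_2=\tfrac12\|f_2\|_2^2+\lambda^Tf_1,\qquad L_3=\tfrac12\|f_3\|_2^2-\gamma^Tf .$$

Then

$$\nabla L_i(\hat x)=0,\qquad H_i:=\nabla^2L_i(\hat x)=\hat J_i^T\hat J_i+W_i.\tag{3}$$

Writing $y\odot g''$ for the Hessian of $y^Tg$ at $\hat x$, with $y$ held constant, we have

$$W_1=\hat f_1\odot f_1'',\qquad W_2=\hat f_2\odot f_2''+\lambda\odot f_1'',\qquad W_3=-\gamma\odot f''.$$

Finally, set

$$\mathcal K_i=\max_{0\ne v\in\hat V_i}\frac{|v^TW_iv|}{\|\hat J_iv\|_2^2},\qquad \mathcal K=\max\{\mathcal K_1,\mathcal K_2,\mathcal K_3\},$$

with $\mathcal K_i=0$ if $\hat V_i=\{0\}$. These are the quantities $\mathcal K_{f_1},\mathcal K_{f_2},\mathcal K_x$ and $\mathcal K$ of [5, (37)–(40)], where $\hat V_2$ is written $\mathcal R(M^T)$.

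## 3. The truncated Gauss-Newton method

The method is $x_{k+1}=x_k+p(x_k)$, where $p=p(x)$ minimizes $\|J_ip+f_i\|_2$ successively for $i=1,2,3$. At level $i$ the minimization is over an affine space parallel to $N_{i-1}$, and the minimizers form an affine space parallel to $N_i$. Thus $p$ is unique. Since $V_i\subset N_{i-1}$, it satisfies the normal equations

$$Q_iJ_i^T(J_ip+f_i)=0,\qquad i=1,2,3.\tag{4}$$

### 3.1. Linearizing the iteration

For an $n\times n$ matrix $X$, the block $X_{ij}:\hat V_j\to\hat V_i$ is the restriction of $\hat Q_iX$ to $\hat V_j$.

**Lemma 3.1.** *Assume (A), and let $\hat x$ be a critical point. There is a block lower triangular matrix $T$ such that, with $e=x-\hat x$,*

$$x+p(x)-\hat x=Te+o(\|e\|).\tag{5}$$

*Its diagonal blocks satisfy*

$$(\hat J_iu)^T(\hat J_iT_{ii}v)=-u^TW_iv\qquad(u,v\in\hat V_i).\tag{6}$$

*Proof.* At every $x$, the gradient $\nabla L_i$ is $J_i^Tf_i$ plus a combination of the columns of the $J_l^T$ with $l<i$. Hence (2) and (4) give the two identities

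$$Q_iJ_i^TJ_i\,p=-Q_i\nabla L_i,\qquad\quad Q_j\nabla L_i=0\quad(j>i).\tag{7}$$

By (3) and the continuity of $Q_j$, we have for all $i$ and $j$

$$Q_j(x)\nabla L_i(x)=\hat Q_jH_ie+o(\|e\|).\tag{8}$$

For $j>i$ the left side vanishes identically, so $\hat Q_jH_i=0$. Transposing gives

$$H_i\hat Q_j=0\qquad(j>i).\tag{9}$$

Put $A(x)=\sum_iQ_iJ_i^TJ_i$ and $B=\sum_i\hat Q_iH_i$. Summing the first identity in (7) over $i$ and using (8), we get

$$A(x)p(x)=-Be+o(\|e\|).$$

The matrices $\hat A$ and $B$ are block lower triangular, by (2) and (9) respectively. For $u,v\in\hat V_i$ we have $u^T\hat A_{ii}v=(\hat J_iu)^T(\hat J_iv)$, so $\hat A_{ii}$ is positive definite by (2). Hence $\hat A$ is invertible, and $A(x)^{-1}\to\hat A^{-1}$ as $x\to\hat x$. This gives (5) with the block lower triangular matrix $T=I-\hat A^{-1}B$. Finally, $\hat A_{ii}T_{ii}=\hat A_{ii}-B_{ii}$, which is (6) by (3). ∎

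The left side of (6) does not involve $\lambda$ or $\gamma$, so the $\mathcal K_i$ are independent of the choice of multipliers.

### 3.2. The asymptotic rate

For $0<\delta\le1$ define

$$\|v\|_{(\delta)}=\sum_{i=1}^3\delta^i\,\|\hat J_i\hat Q_iv\|_2 .$$

This is a norm by (2).

**Theorem 3.1.** *Assume (A).*

(i) *If $\hat x$ is a critical point, then $T$ has real eigenvalues and $\rho(T)=\mathcal K$. If moreover $\mathcal K<1$, the method converges to $\hat x$ from every sufficiently close starting point.*

(ii) *If the iterates $x_k$ converge to $\hat x$, then $\hat x$ is a critical point, and in every norm*

$$\limsup_{k\to\infty}\|x_k-\hat x\|^{1/k}\le\mathcal K.\tag{10}$$

*If also $x_k\neq\hat x$ for all $k$, then*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-\hat x\|_{(\delta)}}{\|x_k-\hat x\|_{(\delta)}}\le\mathcal K+C\delta\qquad(0<\delta\le1),\tag{11}$$

*where $C$ depends neither on $\delta$ nor on the sequence.*

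*Proof.* (i) Give $\hat V_i$ the inner product $(\hat J_iu)^T(\hat J_iv)$. By (6), $T_{ii}$ is self-adjoint, with Rayleigh quotient $-v^TW_iv/\|\hat J_iv\|_2^2$. So its eigenvalues are real, and both its norm and its spectral radius equal $\mathcal K_i$. The eigenvalues of $T$ are those of its diagonal blocks, whence $\rho(T)=\mathcal K$.

Let $C$ be the sum of the norms of $T_{21},T_{31},T_{32}$ for these inner products. The weights in $\|\cdot\|_{(\delta)}$ multiply the norm of $T_{ij}$ by $\delta^{i-j}$, which is at most $\delta$ for $i>j$. Thus (5) gives

$$\|x+p(x)-\hat x\|_{(\delta)}\le\bigl(\mathcal K+C\delta+o(1)\bigr)\|x-\hat x\|_{(\delta)}\qquad(x\to\hat x).\tag{12}$$

If $\mathcal K<1$, choosing $\delta$ with $\mathcal K+C\delta<1$ proves local convergence.

(ii) Since $p(x_k)=x_{k+1}-x_k\to0$, passing to the limit in (4) shows that $\hat x$ is critical. Now (12) gives (11). Iterating (12) bounds the left side of (10) by $\mathcal K+C\delta$ in the norm $\|\cdot\|_{(\delta)}$. That left side is the same in all norms, so we may let $\delta\to0$. ∎

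## 4. The one-step bound with the constant $\mathcal K$

The term $C\delta$ in (11) cannot always be removed by a better choice of norm. We now give three cases in which it can. The arguments are standard ones for perturbed linear recurrences. Case (a) is Poincaré's argument (see [8]), and case (c) compares the errors with a solution of the linear recurrence (compare [3]).

**Theorem 4.1.** *Assume (A), and let the iterates converge to $\hat x$ with $x_k\ne\hat x$ for all $k$. Then (1) holds in every norm if*

(a) *the $n$ eigenvalues of $T$ have distinct absolute values.*

*It holds in an inner product norm depending only on $T$ if either*

(b) *exactly one of $\mathcal K_1,\mathcal K_2,\mathcal K_3$ equals $\mathcal K$, or*

(c) *$0<\mathcal K<1$ and $f''$ is Lipschitz continuous near $\hat x$.*

*Proof.* Put $e_k=x_k-\hat x$. By (5), $e_{k+1}=Te_k+r_k$ with $r_k=o(\|e_k\|)$.

*Case (a).* Order the eigenvalues so that $|\mu_1|>\dots>|\mu_n|$. The coordinates $y_{k,l}$ of $e_k$ in an eigenbasis satisfy

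$$y_{k+1,l}=\mu_ly_{k,l}+o(\|y_k\|_\infty).$$

Let $j(k)$ be an index of a coordinate of $y_k$ of largest absolute value. For large $k$ and $l>j(k)$, the recurrence gives $|y_{k+1,l}|<|y_{k+1,j(k)}|$. So $j(k)$ is eventually nonincreasing, and hence eventually equal to a constant $j$. Then $y_{k+1,j}/y_{k,j}\to\mu_j$.

If $\mu_j=0$, the ratio in (1) tends to zero in every norm. Otherwise, for $l\ne j$, the eventually bounded sequence $t_k=y_{k,l}/y_{k,j}$ satisfies $t_{k+1}=(\mu_l/\mu_j)t_k+o(1)$. Thus $\limsup|t_k|=|\mu_l/\mu_j|\limsup|t_k|$, which forces $t_k\to0$. So $e_k/y_{k,j}$ tends to the $j$th eigenvector, and the ratio in (1) tends to $|\mu_j|\le\mathcal K$ in every norm.

*The norm for (b) and (c).* In both cases $\mathcal K>0$. In a real Jordan basis write $T=\operatorname{diag}(S,R)$, where $S$ collects the eigenvalues $\pm\mathcal K$. Let $|\cdot|$ be the Euclidean norm of the coordinates. Since $\rho(R)<\mathcal K$, we can scale the basis so that $R$ has norm at most $\mathcal K$. Let $a_k$ and $s_k$ be the components of $e_k$ and $r_k$ belonging to $S$. It suffices to prove

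$$|a_{k+1}|\le\mathcal K|a_k|+o(|e_k|),\tag{13}$$

because the other component of $e_k$ already satisfies the corresponding bound.

*Case (b).* Let $\mathcal K_i=\mathcal K$ and $\mu=\pm\mathcal K$. The blocks $T_{jj}-\mu I$ with $j\ne i$ are invertible. By forward substitution, $T-\mu I$ and $T_{ii}-\mu I$ therefore have null spaces of equal dimension. As $T_{ii}$ is self-adjoint, this dimension is the algebraic multiplicity of $\mu$ in $T_{ii}$, and hence in $T$. So $S$ is diagonal, and (13) follows.

*Case (c).* The $Q_i$ and $A$ are $C^1$, and now $\nabla L_i(x)=H_ie+O(|e|^2)$. The proof of Lemma 3.1 thus gives $r_k=O(|e_k|^2)$. Choose $\theta$ with $\mathcal K<\theta<\sqrt{\mathcal K}$. By (12), $|e_j|\le C'\theta^{j-k}|e_k|$ for all large $k$ and all $j\ge k$. Since $\rho(S^{-1})\theta^2<1$, the series

$$d_k=\sum_{j\ge k}S^{k-j-1}s_j$$

converges and is $O(|e_k|^2)$.

The vectors $c_k=a_k+d_k$ satisfy $c_{k+1}=Sc_k$. Each coordinate of $c_k$ is therefore $(\pm\mathcal K)^k$ times a polynomial in $k$, so $\mathcal K^{-2k}|c_k|^2$ is a polynomial in $k$. Whether or not this polynomial is zero, $|c_{k+1}|=(\mathcal K+o(1))|c_k|$. Since $d_k$ and $d_{k+1}$ are $O(|e_k|^2)$, (13) follows. ∎

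## 5. Two artificial problems

In both examples $x=(u,v,w)$ and $x_c=0$. The origin is a strict local solution, and it is a critical point with $\lambda=0$ and $\gamma=0$. Moreover $W_1=W_3=0$, so $\mathcal K=\mathcal K_2$. Both examples satisfy (A), as well as the side conditions $n\le m_1+m_2$ and $m_1<\operatorname{rank}J$ of [5].

**Example 5.1 (failure of (1) in every norm).** Let

$$f_1=u+v^2,\qquad f_2=\bigl(v,\;1-uv-\tfrac23v^3\bigr).$$

Everywhere $\operatorname{rank}J_1=1$ and $\operatorname{rank}J=2$. On $f_1=0$ we have $\|f_2\|_2^2=1+v^2+O(v^3)$. The space $\hat V_2$ is the $v$-axis, on which the quadratic form $-2uv$ of $W_2$ vanishes. Hence $\mathcal K=0$.

At $(t,0,0)$ the first level gives $p_u=-t$, and the second minimizes $p_v^2+(1-tp_v)^2$. At $(0,t,0)$ the first level gives $p_u+2tp_v=-t^2$, and the second then minimizes $(t+p_v)^2+(1+t^3/3)^2$. In both cases the third level gives $p_w=0$. So the method maps

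$$(t,0,0)\mapsto\Bigl(0,\frac{t}{1+t^2},0\Bigr),\qquad(0,t,0)\mapsto(t^2,0,0).$$

From $(t,0,0)$ with $0<t<1$, the iterates converge to the origin without reaching it. In any norm, the ratios in (1) for even $k$ tend to

$$\|(0,1,0)\|\,/\,\|(1,0,0)\|>0=\mathcal K .$$

Here $T_{21}\ne0$. Thus the orthogonality of the three subspaces does not decouple the levels, as the proof in [5] supposes. It is triangularity that allows their eigenvalues to be computed separately. The alternating behavior is of the kind found by Byrd [2] and Yuan [12] for reduced Hessian methods.

**Example 5.2 (the norm matters in cases (b) and (c)).** Let

$$f_1=w,\qquad f_2=(u,\;4v,\;1-2uv).$$

The ranks are $1$ and $3$, and $\mathcal K=\max 4|uv|/(u^2+16v^2)=1/2$. Both (b) and (c) hold. Computing as above, we find that the method maps

$$(t,0,0)\mapsto\Bigl(0,\frac{t}{8+2t^2},0\Bigr),\qquad(0,t,0)\mapsto\Bigl(\frac{2t}{1+4t^2},0,0\Bigr).$$

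From $(t,0,0)$ with $t\neq0$ the iterates converge to the origin, and the Euclidean error ratios approach $1/8$ and $2$ alternately. So (1) fails in the 2-norm, while (10) holds with equality.

## 6. Conclusions and open questions

For $C^2$ problems with locally constant ranks, the rate formula $\rho(T)=\mathcal K$ follows from the two identities (7) and the symmetry of the Hessians. The proof uses no relation between the dimensions and the ranks, and it does not require $\hat x$ to be a minimizer.

The bounds (10) and (11) hold for every convergent sequence of iterates in this setting, whereas the literal bound (1) does not. Theorem 4.1 recovers (1) in a suitable norm except when two levels tie for the maximum and, in addition, $\mathcal K=0$, or $\mathcal K\ge1$, or $f''$ is not Lipschitz continuous. Example 5.1 shows that the first exception is necessary. We have not decided whether the other two are.
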